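\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hExp}{\widehat{\mathbb{E}}}
\newcommand{\hProb}{\widehat{\mathbb{P}}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
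\newcommand{\df}{\coloneqq}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Lyap}{\mathscr{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[Worst-case rate of risk-sensitive value iteration]
{On the worst-case rate of the value iteration with a risk-sensitive criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

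\begin{abstract}
The risk-sensitive value iteration is studied for nondegenerate diffusions on $\Rd$,
controlled through the drift, which satisfy a blanket Foster--Lyapunov condition with
rate $\gamma$ and have a running cost with values in $[0,\gamma-\eps]$.
As $\eps\to0$, with the Lyapunov constants and local bounds on the coefficients fixed,
the iteration is shown to converge at an exponential rate of at least
$(\frac{27\pi^2}{2}-o(1))\,\eps/\log^3(1/\eps)$.
For $d\ge2$, and provided the fixed bounds are large enough, an example shows that
neither the order nor the constant can be improved.
The same holds for the relative value iteration once a fixed positive constant is
added to the cost.
\end{abstract}

\maketitle

\section{Introduction}

In risk-sensitive control over an infinite horizon, the optimal value is the principal
eigenvalue of a Bellman operator, and value iteration computes it much as the power
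method does for a matrix; see \cite{BB} for a survey.
On compact state spaces exponential convergence is known under mild hypotheses
\cite{ABK}.
For diffusions on $\Rd$, Arapostathis and Borkar \cite[Theorem~3.4]{AB} proved global
convergence under a blanket Foster--Lyapunov condition, and near-monotone costs were
later treated under a structural hypothesis in \cite{HAP}.
These results give no rate.
Recently Anugu and Pang \cite{AP} obtained exponential convergence for a modified
scheme, with a contraction factor that comes from drift and minorization conditions.
We know of no earlier result in this setting which shows that a rate cannot be improved.

For a bounded running cost $c\ge0$, the condition in \cite{AB} asks that the Lyapunov
rate $\gamma$ be strictly larger than $\norm{c}_\infty$.
In this work we determine the speed of convergence that this inequality guarantees.
Let $0\le c\le\gamma-\eps$, and fix the Lyapunov constants and the bounds on the
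coefficients near the origin.
We prove that, as $\eps\to0$, every such problem has an exponential rate of at least
$(1-o(1))\rho_\eps$, where
\begin{equation}\label{E-rho}
\rho_\eps\,\df\,\frac{27\pi^2}{2}\,\frac{\eps}{\log^3(1/\eps)}\,.
\end{equation}
If $d\ge2$ and the fixed bounds are large enough, we construct problems whose rate is at
most $(1+o(1))\rho_\eps$, even from a constant initial condition.

The closest precedent is in renewal theory.
Baxendale \cite[Section~3.1]{Bax} showed that a strongly aperiodic renewal sequence whose
increments have a bounded exponential moment of order $\eps$ converges at a rate of order
at least $\eps^3$, and that a nearly periodic sequence attains this order; see also
\cite{Bed}.
Near periodicity, and the factor $2\pi^2$ that comes with it, are taken from his example.
The order here is different because the underlying diffusion mixes at a fixed rate and
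the cost is nonnegative.
Informally, if $\lambda_*$ is the optimal value, the ground state diffusion must wait
a random time of order at least $1/\lambda_*$ between long excursions, and the excursions
that matter last at most $T\approx\log(1/\eps)/(\eps+\lambda_*)$.
Such a cycle forgets its phase at rate $2\pi^2/(\lambda_*^2T^3)$, which is smallest when
$\lambda_*=2\eps$.
The main difficulty is that the iteration is nonlinear: the controller observes the
waiting times and can adapt the excursions to them.
Proposition~\ref{P-delay} shows that this does not lower the constant.

\section{The Model and the Main Result}

Consider the controlled diffusion
\begin{equation*}
\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t
\end{equation*}
on $\Rd$, with controls in a compact metric space $\Act$ and running cost $c(x,u)$.
Put $a\df\sigma\sigma^{\mathsf T}$ and
$\Lg_uf\df\frac12\trace(a\nabla^2f)+\langle b(\cdot,u),\nabla f\rangle$, and write $B_R$
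for the open ball of radius $R$ about the origin.
Throughout, $U$ ranges over the Markov controls $U_t=v(t,X_t)$, with $v$ Borel.

\begin{assumption}\label{A-basic}
The functions $b$, $c$, $\sigma$ are continuous, and locally Lipschitz in $x$ uniformly
in $u$. For some constant $C_0$ we have $a\ge C_0^{-1}I$ and
$\langle b(x,u),x\rangle^++\norm{\sigma(x)}^2\le C_0(1+\abs{x}^2)$.
\end{assumption}

\begin{definition}\label{D-class}
Fix $d\ge1$, $\gamma>0$, $R\ge1$ and $M\ge1$, and let $K\df\overline B_R$.
For $\eps\in(0,\gamma)$, the class $\fM_\eps$ consists of the models
$(\Act,b,\sigma,c,\Lyap)$ which satisfy Assumption~\ref{A-basic} and the following.
\begin{enumerate}
\item[(i)] $\Lyap\in C^2(\Rd)$, $\Lyap\ge1$, $\Lyap\le M$ on $K$, and
\begin{equation}\label{E-Lyap}
\Lg_u\Lyap\,\le\,M\Ind_K-\gamma\Lyap\qquad\forall\,u\in\Act\,.
\end{equation}
\item[(ii)] On $B_{R+1}$ we have $\abs{b}\le M$ and $M^{-1}I\le a\le MI$, and $a$ has
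Lipschitz constant at most $M$.
\item[(iii)] $0\le c\le\gamma-\eps$.
\end{enumerate}
\end{definition}

Every model with bounded cost covered by \cite[Theorem~3.4]{AB} lies in such a class.
We denote by $C$ positive constants that depend only on $(d,\gamma,R,M)$, and by $C'$
constants that may also depend on the model and the initial condition.
Both may change from line to line.
We write $\norm{f}_\Lyap\df\sup\abs{f}/\Lyap$.

Let $\nu_0$ be the normalized Lebesgue measure on $K$.
By (ii) and Aronson's lower bound for the transition density killed on leaving $B_{R+1}$
\cite{Aro}, for each $T_0\ge1$ there is $\beta=\beta(T_0,d,R,M)>0$ such that
\begin{equation}\label{E-minor}
\Prob^x_U(X_S\in\cdot\,)\,\ge\,\beta\nu_0
\qquad\text{for all }x\in K,\ S\in[1,T_0],\text{ and }U\,.
\end{equation}

\subsection{The risk-sensitive HJB}

Let $\lambda_*\in[0,\gamma-\eps]$ be the optimal value, that is, the infimum over controls
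of $\limsup_{t\to\infty}t^{-1}\log\Exp^x_U\bigl[\exp\int_0^tc(X_s,U_s)\,\D s\bigr]$, and set
\begin{equation*}
\cE_t\,\df\,\exp\int_0^t\bigl(c(X_s,U_s)-\lambda_*\bigr)\,\D s\,.
\end{equation*}
We use the following facts from \cite[Theorems~4.1 and 4.2]{ABS}, in the form given in
\cite[Theorem~3.3]{AB} and the paragraph after it.
There is a positive ground state $\Psi\in C^2(\Rd)$, with $\Psi(0)=1$ and
$\norm{\Psi}_\Lyap<\infty$, which solves
\begin{equation*}
\min_{u\in\Act}\,\bigl[\Lg_u\Psi+c(\cdot,u)\Psi\bigr]\,=\,\lambda_*\Psi\,.
\end{equation*}
The process $\cE_t\Psi(X_t)$ is a submartingale under every $U$, and a martingale under a
minimizing selector $v^*$, which we fix.
Since $\abs{c-\lambda_*}\le\gamma$, Harnack's inequality and the interior $W^{2,p}$
estimates \cite{GT} give
\begin{equation}\label{E-Harnack}
C^{-1}\le\Psi\le C\quad\text{and}\quad\abs{\nabla\Psi}\le C\qquad\text{on }K\,.
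\end{equation}

\subsection{The value iteration}

By an \emph{initial condition} we mean a positive $\Phi_0\in C^2(\Rd)$ with
$\norm{\Phi_0}_\Lyap<\infty$.
The value iteration (VI) is the minimal nonnegative solution of
\begin{equation}\label{E-VI}
\partial_t\bPhi\,=\,\min_{u\in\Act}\,\bigl[\Lg_u\bPhi+c(\cdot,u)\bPhi\bigr]-\lambda_*\bPhi\,,
\qquad\bPhi(0,\cdot)=\Phi_0\,.
\end{equation}
It is the increasing limit of solutions on balls with zero boundary values, and satisfies
\begin{equation}\label{E-DPP}
\bPhi(t,x)\,=\,\min_U\,\Exp^x_U\bigl[\cE_\tau\bPhi(t-\tau,X_\tau)\bigr]
\qquad\text{for every stopping time }\tau\le t\,.
\end{equation}
Indeed, It\^o's formula for the solutions on balls gives `$\le$' for each $U$, and Fatou's
lemma gives `$\ge$' for the control defined by a minimizing selector in \eqref{E-VI}.
Taking $\tau=t$ shows that $\bPhi$ is positive and is the solution used in \cite{AB}.
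Positive multiples of $\Psi$ also satisfy \eqref{E-DPP}.

\begin{definition}
The \emph{rate} $\varrho$ of a model is the supremum of the numbers $\rho\ge0$ such that,
for every initial condition, there is $\kappa>0$ with
$\norm{\bPhi(t,\cdot)-\kappa\Psi}_\Lyap\le C'\E^{-\rho t}$ for all $t\ge0$.
\end{definition}

Recall $\rho_\eps$ from \eqref{E-rho}. Our main result is the following.

\begin{theorem}\label{T-main}
Fix $d,\gamma,R,M$ and $\eta\in(0,1)$. For all sufficiently small $\eps$ the following hold.
\begin{enumerate}
\item[(a)] Every model in $\fM_\eps$ has $\varrho\ge(1-\eta)\rho_\eps$.
\item[(b)] Suppose that $d\ge2$ and that $M$ exceeds a constant $M_0(d,\gamma,R)$.
Then $\fM_\eps$ contains an uncontrolled model for which the VI started from
$\Phi_0\equiv1$ satisfies
\begin{equation*}
\limsup_{t\to\infty}\,\E^{(1+\eta)\rho_\eps t}\,\abs{\bPhi(t,0)-\kappa}\,=\,\infty
\qquad\forall\,\kappa\in\RR\,.
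\end{equation*}
This model has smooth coefficients, $\sigma=\sqrt2\,I$, $\inf c=0$ and
$\abs{b(x)}\le C(1+\abs{x})$, and its local Lipschitz constants are bounded independently
of $\eps$.
\end{enumerate}
In particular, under the conditions of \textup{(b)},
$\inf_{\fM_\eps}\varrho\sim\rho_\eps$ as $\eps\to0$.
\end{theorem}

Part (a) is proved in Section~\ref{S-general}, and part (b) in Section~\ref{S-example}.

\subsection{The relative value iteration}

The relative value iteration (RVI) of \cite{AB}, for the running cost $c+c_0$ with a
constant $c_0\ge0$, is
\begin{equation}\label{E-RVI}
\partial_t\Phi\,=\,\min_{u\in\Act}\,\bigl[\Lg_u\Phi+(c(\cdot,u)+c_0)\Phi\bigr]-\Phi(t,0)\,\Phi\,,
\qquad\Phi(0,\cdot)=\Phi_0\,.
\end{equation}
With $\lambda\df\lambda_*+c_0$, the solution corresponding to $\bPhi$ is
\begin{equation*}
\Phi(t,x)\,=\,\frac{\bPhi(t,x)}{N(t)}\,,\qquad
N(t)\,\df\,\E^{-\lambda t}+\int_0^t\E^{-\lambda(t-s)}\,\bPhi(s,0)\,\D s\,.
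\end{equation*}
The normalization relaxes at rate $\lambda$, which is the reason for including $c_0$.
If $\bPhi\to\kappa\Psi$ at a rate $\rho\in(0,\lambda)$, then $N\to\kappa/\lambda$ and
$\Phi\to\lambda\Psi$ at rate $\rho$.
Conversely, $N'/N=\Phi(t,0)-\lambda$. Hence if $\Phi(t,0)\to\lambda$ at a rate $\rho>0$,
then $N(t)$ and $\bPhi(t,0)=N(t)\Phi(t,0)$ converge at rate $\rho$.
Theorem~\ref{T-main} therefore has the following consequence.

\begin{corollary}
Fix $d,\gamma,R,M$, $c_0>0$ and $\eta\in(0,1)$. For all sufficiently small $\eps$,
every model in $\fM_\eps$ and every initial condition satisfy
$\norm{\Phi(t,\cdot)-\lambda\Psi}_\Lyap\le C'\E^{-(1-\eta)\rho_\eps t}$.
For the model in Theorem~\textup{\ref{T-main}\,(b)}, with $\Phi_0\equiv1$ and any
$c_0\ge0$, the function $\E^{(1+\eta)\rho_\eps t}\abs{\Phi(t,0)-\lambda}$ is unbounded.
\end{corollary}

\section{Results for General Models}\label{S-general}

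Consider a model in $\fM_\eps$ and an initial condition. Put
\begin{equation*}
\delta\,\df\,\eps+\lambda_*\in(0,\gamma]\,,\qquad w(t,x)\,\df\,\bPhi(t\vee0,x)/\Psi(x)\,,
\quad t\in\RR\,.
\end{equation*}

\subsection{The renewal representation}

For $S\ge0$ let $\tau_S\df\inf\{s\ge S\colon X_s\in K\}$.
Given $x\in K$, $S$ and $U$, let $P$ be the law of $(\tau_S-S,X_{\tau_S})$ under
$\Prob^x_U$. Let
\begin{equation*}
m\,\df\,\Exp^x_U\bigl[\cE_{\tau_S}\Psi(X_{\tau_S})\bigr]/\Psi(x)\,,
\end{equation*}
and let $Q$ be the law of the same pair under the probability with density
$\cE_{\tau_S}\Psi(X_{\tau_S})/(m\Psi(x))$.
For a measure $\mu(\D r,\D y)$ on $[0,\infty)\times K$ we write
$\mu[f](t)\df\int f(t-r,y)\,\mu(\D r,\D y)$.

\begin{lemma}\label{L-renewal}
The following hold for all $x\in K$, $S\ge0$ and $U$.
\begin{enumerate}
\item[(a)] $1\le m\le C\E^{\gamma S}$, with $m=1$ if $U=v^*$. Also
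$\int\E^{\gamma r}\,\D P\le C$ and $\int\E^{\delta r}\,\D Q\le C/\delta$.
\item[(b)] The function $w$ is bounded above and away from $0$ on $\RR\times K$, and
\begin{equation*}
\bigl|w(t+S,x)-\inf_U\,m\,Q[w](t)\bigr|\,\le\,C'\E^{\gamma S-\delta t}\qquad\forall\,t\ge0\,.
\end{equation*}
\item[(c)] $\osc_K\Psi\le C\lambda_*^{1/(d+1)}$, and
$m\,Q\ge\frac{\min_K\Psi}{\max_K\Psi}\,\E^{-\lambda_*(S+r)}P$.
\item[(d)] Suppose that $0<\rho\le\delta$, $H>0$, and
$\osc_{[t-H,t]\times K}w\le C'\E^{-\rho t}$ for $t\ge0$.
Then $\norm{\bPhi(t,\cdot)-\kappa\Psi}_\Lyap\le C'\E^{-\rho t}$ for some $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{E-Lyap}, $(\Lg_u+c-\lambda_*)\Lyap\le M\Ind_K-\delta\Lyap$.
For any $x\in\Rd$ and any stopping time $\tau\in[S,\tau_S]$, It\^o's formula and Fatou's
lemma give
\begin{equation}\label{E-Ito}
\begin{aligned}
\Exp^x_U\bigl[\E^{\delta(\tau-S)}\cE_\tau\Lyap(X_\tau)\bigr]
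&\,\le\,\Exp^x_U\bigl[\cE_S\Lyap(X_S)\bigr]\\
&\,\le\,\Lyap(x)+M\int_0^S\E^{-\delta(S-s)}\,\Exp^x_U\bigl[\cE_s\Ind_K(X_s)\bigr]\,\D s\,.
\end{aligned}
\end{equation}
The same holds with $(1,\gamma)$ in place of $(\cE,\delta)$.
This shows that $\tau_S<\infty$ a.s.\ and, for $x\in K$, that
$\int\E^{\gamma r}\,\D P\le\Exp^x_U[\Lyap(X_S)]\le C$.
Since $\cE_S\le\E^{\gamma S}$, the first line of \eqref{E-Ito} now yields
$m\le C\E^{\gamma S}$ and
\begin{equation}\label{E-tail}
\Exp^x_U\bigl[\cE_{S+t}\Lyap(X_{S+t})+\cE_{\tau_S}\,;\ \tau_S>S+t\bigr]
\,\le\,C\E^{\gamma S-\delta t}\,.
\end{equation}
Stop the submartingale $\cE_s\Psi(X_s)$ at $\tau_S\wedge(S+t)$ and let $t\to\infty$, using
\eqref{E-tail} and $\norm{\Psi}_\Lyap<\infty$.
We obtain $\Exp^x_U[\cE_s\Psi(X_s)]\le m\Psi(x)$ for $s\le S$, with equality under $v^*$.
The case $s=0$ gives the remaining claims about $m$.
By \eqref{E-Harnack} it also follows that the right-hand side of \eqref{E-Ito} is at most
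$Cm/\delta$. This proves (a).

Taking $U=v^*$ in the last bound gives $\bPhi(S,x)\le C\norm{\Phi_0}_\Lyap/\delta$, so $w$
is bounded on $\RR\times K$.
The estimate in (b) follows from \eqref{E-tail} and from \eqref{E-DPP} at
$\tau_S\wedge(S+t)$.
If instead we take $S=1$ and discard the event $\{\tau_1>1+t\}$, we get
\begin{equation*}
w(t+1,x)\,\ge\,(1-C\E^{-\delta t})\min_{[0,t]\times K}w\,.
\end{equation*}
Since $w$ is positive and continuous, and $\sum_n\E^{-\delta n}<\infty$, it follows that
$w$ is bounded away from $0$.

The second claim in (c) holds because $c\ge0$.
For the first, let $x$ minimize $\Psi$ on $K$. By (a) and \eqref{E-minor},
\begin{equation*}
\Psi(x)\,\ge\,\Exp^x_{v^*}\bigl[\E^{-\lambda_*\tau_1}\Psi(X_{\tau_1})\bigr]
\,\ge\,\Psi(x)+\beta\int_K\bigl(\Psi-\Psi(x)\bigr)\,\D\nu_0-C\lambda_*\,.
\end{equation*}
By the gradient bound in \eqref{E-Harnack}, the integral is at least
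$C^{-1}(\osc_K\Psi)^{d+1}$.

Under the hypothesis of (d), summing over consecutive windows gives
$\abs{w(t,\cdot)-\kappa}\le C'\E^{-\rho t}$ on $K$, with $\kappa>0$ by (b).
For $x\in\Rd$ apply \eqref{E-DPP} to $\bPhi$ and to $\kappa\Psi$, with $\tau=\tau_0\wedge t$.
Either $X_\tau\in K$ or $\tau=t$. Hence, by \eqref{E-Ito} with $S=0$,
\begin{equation*}
\abs{\bPhi(t,x)-\kappa\Psi(x)}
\,\le\,C'\sup_U\,\Exp^x_U\bigl[\E^{-\rho(t-\tau)}\cE_\tau\Lyap(X_\tau)\bigr]
\,\le\,C'\E^{-\rho t}\Lyap(x)\,.\qedhere
\end{equation*}
\end{proof}

The next lemma is the contraction argument of Hairer and Mattingly \cite{HM}, applied to
the past of a function on $K$. Their argument is also the basis of \cite{AP}.

\begin{lemma}\label{L-Harris}
Let $\gamma_0>0$, $B\ge1$ and $\beta\in(0,1]$.
Put $T_0\df1+\gamma_0^{-1}\log(8B)$, $\vartheta\df\beta/(2B)$, and
\begin{equation*}
[f]_t\,\df\,\sup_{r,r'\ge0,\ y,y'\in K}\,
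\frac{\abs{f(t-r,y)-f(t-r',y')}}{2+\vartheta\E^{\gamma_0r}+\vartheta\E^{\gamma_0r'}}\,.
\end{equation*}
Let $e\ge0$. Suppose that for each $(S,x)\in[0,T_0]\times K$ there are probability measures
$\mu^\pm$ with
\begin{equation*}
\mu^-[f](t)-e\,\le\,f(t+S,x)\,\le\,\mu^+[f](t)+e\,,\qquad
\int\E^{\gamma_0r}\,\D\mu^\pm\le B\,,
\end{equation*}
and with $\mu^\pm(\{0\}\times\cdot\,)\ge\beta\nu_0$ if $S\ge1$.
Then $[f]_{t+T_0}\le(1-\beta/3)[f]_t+e$.
\end{lemma}

\begin{proof}
We have $f(t+T_0-r,y)-f(t+T_0-r',y')\le\mu^+[f](t)-\mu^-[f](t)+2e$, where $\mu^+$ belongs to
$(T_0-r,y)$ and $\mu^-$ to $(T_0-r',y')$.
If $r>T_0$, we take for $\mu^+$ the point mass at $(r-T_0,y)$, and likewise for $\mu^-$.
If $r,r'\le T_0-1$, the two measures have a common part of mass $\beta$, so
\begin{equation*}
\mu^+[f](t)-\mu^-[f](t)\,\le\,\bigl(2(1-\beta)+2\vartheta B\bigr)[f]_t\,=\,(2-\beta)[f]_t\,.
\end{equation*}
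Otherwise $\Sigma\df\E^{\gamma_0r}+\E^{\gamma_0r'}\ge8B$, and the difference is at most
\begin{equation*}
\bigl(2+\vartheta(2B+\E^{-\gamma_0T_0}\Sigma)\bigr)[f]_t\,\le\,(2+\vartheta\Sigma/2)[f]_t\,.
\end{equation*}
In this case $\vartheta\Sigma\ge4\beta$.
So in both cases the bound is at most $(1-\beta/3)(2+\vartheta\Sigma)[f]_t$.
\end{proof}

\begin{proposition}\label{P-large}
For each $\delta_0\in(0,\gamma]$ there is $\rho_0=\rho_0(\delta_0,d,\gamma,R,M)>0$ such that
$\varrho\ge\rho_0$ whenever $\delta\ge\delta_0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{L-Harris} to $w$, with $\gamma_0=\delta_0$ and $B=C/\delta_0$.
Take $\mu^+=Q$ under $v^*$. Take $\mu^-=Q$ under a control which attains the infimum in
Lemma~\ref{L-renewal}\,(b) up to $\E^{-\delta t}$; this is permitted because $m\ge1$ and $w>0$.
The minorization follows from \eqref{E-minor}, \eqref{E-Harnack} and
Lemma~\ref{L-renewal}\,(a) and (c), with $\beta$ depending only on
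$(\delta_0,d,\gamma,R,M)$.
Thus $[w]_{t+T_0}\le(1-\beta/3)[w]_t+C'\E^{-\delta_0t}$.
It follows that $[w]_t\le C'\E^{-\rho_0t}$ with
$\rho_0=\frac{\beta}{4T_0}\wedge\frac{\delta_0}{2}$, and Lemma~\ref{L-renewal}\,(d) applies.
\end{proof}

\subsection{The delay equation}

When $\delta$ is small, $w$ is close to a solution of a scalar equation with controlled
delay. We call an operator of the form
\begin{equation}\label{E-N}
\cN f(t)\,=\,\inf_i\,\Bigl\{\ell_i+\int_{[0,1]}f(t-r)\,G_i(\D r)\Bigr\}
\end{equation}
a \emph{delay operator} if the $G_i$ are probability measures and $\inf_i\ell_i=0$.
The index set is arbitrary.

\begin{proposition}\label{P-delay}
There is an absolute constant $C_*$ with the following property.
Let $1<\theta<\Theta$, and put $t_h\df\Theta h^{-2}$.
For each $h$ in a sequence decreasing to $0$, let $\cN=\cN_h$ be a delay operator, and let
$f=f_h\in C^1([-1,t_h])$ satisfy $\abs{f}\le1$ and
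\begin{equation*}
\abs{hf'+f-\cN f}\,\le\,e_h\quad\text{on }[0,t_h]\,,\qquad\text{where }0<e_h=o(h^3)\,.
\end{equation*}
Then $\limsup_{h\to0}\,\osc_{[\theta h^{-2},t_h]}f\le C_*\E^{-2\pi^2\theta}$.
\end{proposition}

We follow the modulus of continuity of $f$, as Andrews and Clutterbuck \cite{AC} do for
parabolic equations, and use the classical Bernoulli and reflection couplings \cite{Lin}.
An exponential variable is not symmetric, so it cannot be reflected.
We use the concavity of $\cN$ to collect many such variables into a nearly Gaussian sum.

\begin{proof}
In this proof $C$ is absolute, and $o(1)$ refers to $h\to0$ and is uniform in $s$.
Let $\xi$ be exponential with mean $h$, and let $Z$ be standard normal.
For a bounded, uniformly continuous $g$ on $\RR$, put
\begin{equation*}
Jg(t)\df\Exp\,g(t-\xi)\,,\qquad\cT\df J\cN\,,\qquad
\omega_g(s)\df\sup_{\abs{t-t'}\le s}\abs{g(t)-g(t')}\,.
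\end{equation*}
The operators $J$ and $\cN$ are monotone, fix $0$, and commute with translations and with
the addition of constants.
Hence they increase neither uniform distances nor moduli of continuity.

\smallskip\noindent\emph{Step 1.} We claim that if $\abs{g}\le1$, then
\begin{equation}\label{E-smooth}
\omega_{\cT^ng}(s)\,\le\,\frac{C(s+h)}{h\sqrt n}\,.
\end{equation}
Fix $r\in[h,2h]$, and let $D_n(j)\df\norm{\cT^ng(\cdot+jr)-\cT^ng}_\infty$ for $j\in\ZZ$.
The parity $\iota$ of $\lfloor\xi/r\rfloor$ is independent of $\xi-r\iota$, and
$\Prob(\iota=1)=(1+\E^{r/h})^{-1}\in[\frac19,\frac12]$.
With $\iota'$ an independent copy of $\iota$, we obtain
$D_{n+1}(j)\le\Exp\,D_n(j+\iota'-\iota)$.
Also $D_n(0)=0$ and $D_n\le2$.
Thus $D_n(1)$ is at most twice the probability that a lazy simple random walk started at
$1$ avoids $0$ for $n$ steps, and so $D_n(1)\le C/\sqrt n$.
Every number in $[0,s]$ is a signed sum of at most $s/h+2$ numbers from $[h,2h]$.
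This proves \eqref{E-smooth}.

\smallskip\noindent\emph{Step 2.}
Let $\psi$ be odd, nondecreasing, bounded and Lipschitz, and let $nh^2\to\theta_0>0$.
We claim that, for $g=g_h$,
\begin{equation}\label{E-Gauss}
\omega_g\le\psi+o(1)\quad\Longrightarrow\quad
\omega_{\cT^ng}(s)\,\le\,\Exp\,\psi\bigl(s+2\sqrt{\theta_0}\,Z\bigr)+o(1)\,.
\end{equation}
Fix an integer $k\ge1$ and let $l\df\lfloor n/k\rfloor$.
It suffices to estimate the modulus of $\cT^{kl}g$.
An average of infima is at most the infimum of the averages, so $J\cN\le\cN J$.
Exchanging neighboring factors repeatedly gives
\begin{equation*}
g_-\df(J^l\cN^l)^kg\,\le\,\cT^{kl}g\,\le\,(\cN^lJ^l)^kg\,\eqqcolon\,g_+\,.
\end{equation*}
Up to a translation, $J^l$ is the convolution $J_0$ with a centered law of variance
$lh^2\to\theta_0/k$.
So, up to one common translation, $g_-=J_0\mathcal Wg$ and $g_+=\mathcal WJ_0g$, where
$\mathcal W\df\cN^l(J_0\cN^l)^{k-1}$.
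Each of these differs from $\mathcal Wg$ by at most
$\operatorname{Lip}(\psi)\sqrt{\theta_0/k}+o(1)$. Hence
\begin{equation}\label{E-sandwich}
\omega_{\cT^{kl}g}\,\le\,\omega_{g_-}+4\operatorname{Lip}(\psi)\sqrt{\theta_0/k}+o(1)\,.
\end{equation}
By the central limit theorem, the kernel of $J_0$ converges in the $L^1$ Wasserstein
distance to the normal law of variance $\theta_0/k$.
Replacing the $k$ factors $J_0$ in $g_-$ by the convolution $\Gamma$ with this law
therefore changes $g_-$ by $o(1)$.

The distance between two Brownian motions coupled by reflection is a Brownian motion with
variance parameter $4$, absorbed at $0$.
Absorption does not change the expectation of an odd function.
Thus $\omega_g\le\psi+o(1)$ implies
$\omega_{\Gamma g}(s)\le\Exp\,\psi(s+2\sqrt{\theta_0/k}\,Z)+o(1)$, and this expectation is
again an odd, nondecreasing function of $s$.
Applying this $k$ times gives
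$\omega_{g_-}(s)\le\Exp\,\psi(s+2\sqrt{\theta_0}\,Z)+o(1)$.
Since $k$ in \eqref{E-sandwich} is arbitrary, \eqref{E-Gauss} follows.

\smallskip\noindent\emph{Step 3.}
For $t\in[\sqrt h,t_h]$, variation of constants gives
\begin{equation*}
\bigl|f(t)-\Exp\bigl[\cN f(t-\xi)\,;\ \xi\le\sqrt h\,\bigr]\bigr|\,\le\,e_h+\E^{-1/\sqrt h}\,.
\end{equation*}
Let $t_0\in[0,t_h]$ and $g(t)\df f((t\vee t_0)\wedge t_h)$. Induction on $n$ yields
\begin{equation}\label{E-local}
\abs{f-\cT^ng}\,\le\,n\bigl(e_h+2\E^{-1/\sqrt h}\bigr)
\qquad\text{on }\bigl[t_0+n(1+\sqrt h),\,t_h\bigr]\,.
\end{equation}
The bound is $o(1)$ when $n=O(h^{-2})$.

\smallskip\noindent\emph{Step 4.}
Let $\Omega_t$ be the modulus of continuity of $f$ restricted to $[t,t_h]$. We claim that
\begin{equation}\label{E-half}
\osc_{[t+2,t_h]}f\,\le\,\Omega_t(\tfrac12)+o(1)\,,\qquad0\le t\le t_h-2\,.
\end{equation}
First, for $0\le t_0\le t'\le t_h$ we have
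$f(t')\le\max_{[t_0-1,t_0]}f+2e_h(t'-t_0)/h$.
Otherwise, consider the first $t'$ at which the left side exceeds the right side by a given
small amount.
There $hf'(t')\ge2e_h$. But $f\le f(t')$ on $[t'-1,t']$, so $\cN f(t')\le f(t')$ and
$hf'(t')\le e_h$, a contradiction.
The corresponding bound for the minimum is proved in the same way, and $e_ht_h/h=o(1)$.
Now let $t_1$ maximize $f$ on $[t+\frac12,t+\frac32]$, and let $t_2$ minimize $f$ on
$[t_1-\frac12,t_1+\frac12]$.
On $[t+2,t_h]$ we have $f(t_2)-o(1)\le f\le f(t_1)+o(1)$, which proves \eqref{E-half}.

\smallskip\noindent\emph{Step 5.}
Fix $\varpi\in(2,\pi)$. Let $\psi(s)\df\sin\varpi s$ for $\abs{s}\le\frac{\pi}{2\varpi}$,
and $\psi(s)\df\operatorname{sign}s$ otherwise. Then $\psi(s)\ge s\wedge1$ for $s\ge0$.
The function $\psi(s)-\sin\varpi s$ is odd and Lipschitz, and vanishes on a neighborhood of
$[-\frac12,\frac12]$.
Its average over $s+2\sqrt{\theta_0}\,Z$ thus vanishes at $s=0$, and has derivative
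$o(\theta_0)$ on $[0,\frac12]$ as $\theta_0\to0$. Therefore
\begin{equation}\label{E-sine}
\Exp\,\psi\bigl(s+2\sqrt{\theta_0}\,Z\bigr)\,\le\,\chi(\theta_0)\,\psi(s)
\quad\text{on }[0,\tfrac12]\,,\qquad\text{with }\chi(\theta_0)=\E^{-2\varpi^2\theta_0}+o(\theta_0)\,.
\end{equation}

Call a pair $(\theta',A)$ good if $\Omega_{\theta'h^{-2}}\le A\psi+o(1)$.
By \eqref{E-smooth} and \eqref{E-local}, with $t_0=0$ and $n=\lfloor h^{-2}/2\rfloor$, the
pair $(1,C)$ is good.
Suppose that $(\theta',A)$ is good and $\theta'+\theta_0<\Theta$.
Let $n$ be the largest integer with $n(1+\sqrt h)+2\le\theta_0h^{-2}$, and let
$t=(\theta'+\theta_0)h^{-2}-2$.
By \eqref{E-Gauss}, \eqref{E-local} and \eqref{E-sine}, we have
$\Omega_t\le A\chi(\theta_0)\psi+o(1)$ on $[0,\frac12]$.
By \eqref{E-half} and the monotonicity of $\psi$, the same bound holds for $\Omega_{t+2}$ on
$[0,\infty)$. So $(\theta'+\theta_0,A\chi(\theta_0))$ is good.
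Iterating $j$ times with $\theta_0=(\theta-1)/j$, and letting $j\to\infty$, we find that the
upper limit in the proposition is at most $C\E^{-2\varpi^2(\theta-1)}$.
Finally let $\varpi\to\pi$.
\end{proof}

\subsection{Results under a small margin}

The following estimate keeps track of both $\eps$ and $\lambda_*$.

\begin{theorem}\label{T-small}
Fix $d,\gamma,R,M$ and $\eta\in(0,1)$. There is $\delta_0>0$ such that, for every $\eps$,
each model in $\fM_\eps$ with $\delta=\eps+\lambda_*<\delta_0$ satisfies
\begin{equation*}
\varrho\,\ge\,(1-\eta)\,\frac{2\pi^2\delta^3}{p_0^2\,\log^3(1/\delta)}\,,
\qquad\text{where }p_0\df\lambda_*\vee\frac{\eps}{3}\,.
\end{equation*}
\end{theorem}

\begin{proof}
Let $L\df\log(1/\delta)$ and $\delta_1\df\delta^{1/(2d+2)}$, and define
\begin{equation*}
\begin{gathered}
p\df(1+L^{-1})p_0\,,\qquad S_0\df\frac{1}{\delta L^4}\,,\qquad T\df\frac{L+20\log L}{\delta}\,,\\
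q\df pS_0\,,\qquad h\df\frac1{pT}\,,\qquad H\df Th^{-2}=p^2T^3\,.
\end{gathered}
\end{equation*}
Since $\delta/4\le p_0\le\delta$, we have $q\asymp L^{-4}$, $h\asymp L^{-1}$ and
$H\asymp L^3/\delta$.
Fix $\alpha\in(1,2\pi^2)$, and put $\rho\df\alpha/H$ and
$A(t)\df\osc_{[t-H,t]\times K}w$.
By Lemma~\ref{L-renewal}\,(d), it suffices to show that $\E^{\rho t}A(t)$ is bounded
whenever $\delta$ is below a threshold depending on $(\alpha,d,\gamma,R,M)$.

Suppose that this fails along a sequence of models and initial conditions with $\delta\to0$.
Choose an integer $k\ge3$, depending only on $\alpha$, such that
\begin{equation}\label{E-k}
2\E^{\alpha(k+1)}\,C_*\E^{-2\pi^2(k-1)}\,<\,1\,.
\end{equation}
Below, the constants $C$ and those in $O(\cdot)$ may also depend on $\alpha$.

Fix a member of the sequence. There are arbitrarily large $t_*$ with
$\E^{\rho t_*}A(t_*)\ge1$ and $\E^{\rho s}A(s)\le\E^{\rho t_*}A(t_*)$ for all $s\le t_*$.
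Put $A\df A(t_*)$, $\kappa\df w(t_*,0)$, and
\begin{equation*}
f(t,x)\,\df\,\frac{w(t_*+t,x)-\kappa}{A}\,,\qquad f_0(t)\df f(t,0)\,,\qquad t\le0\,,\ x\in K\,.
\end{equation*}
Summing over consecutive windows, we obtain
\begin{equation}\label{E-f}
\abs{f(t,x)}\,\le\,2\E^{\rho\abs{t}}\,,\qquad\text{while}\qquad\osc_{[-H,0]\times K}f\,=\,1\,.
\end{equation}
Since $\rho/\delta=O(L^{-3})$, Lemma~\ref{L-renewal}\,(a) and Jensen's inequality give
$\int\E^{2\rho r}\,\D Q\le(C/\delta)^{2\rho/\delta}\le C$. Hence
\begin{equation}\label{E-L2}
P[f^2](t)+Q[f^2](t)\,\le\,C\,,\qquad-(k+2)H\le t\le0\,.
\end{equation}

\smallskip\noindent\emph{Step 1.} We pass to an additive equation.
Let $x\in K$, $0\le S\le S_0$ and $-(k+2)H\le t\le-S$.
Put $\ell\df\kappa(m-1)/A\ge0$. By Lemma~\ref{L-renewal}\,(b), $f(t+S,x)$ differs from
\begin{equation*}
\inf_U\,\bigl\{\ell+m\,Q[f](t)\bigr\}
\,=\,\inf_U\,\Bigl\{\ell\Bigl(1+\frac{A}{\kappa}\,Q[f](t)\Bigr)+Q[f](t)\Bigr\}
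\end{equation*}
by at most $C'\E^{-\delta t_*}/A\le C'\E^{-(\delta-\rho)t_*}$.
As $t_*\to\infty$, we have $A/\kappa\to0$ by Proposition~\ref{P-large}.
Since $\ell=0$ under $v^*$ and $\abs{Q[f](t)}\le C$, only controls with $\ell\le C$ matter,
both in this infimum and in that of $\ell+Q[f](t)$.
For such controls $m-1=O(A/\kappa)$.
We may therefore fix $t_*$ so large that
\begin{equation}\label{E-add}
f(t+S,x)\,=\,\inf_{U\in\cU}\,\bigl\{\ell+Q[f](t)\bigr\}+O(\delta)\,,
\qquad\cU\df\{U\colon m\le1+\delta\}\,.
\end{equation}
The set $\cU$ contains $v^*$. It depends on $(x,S)$, but not on $t$.
For $U\in\cU$, Lemma~\ref{L-renewal}\,(c) shows that $P$ and $Q$ both dominate
$(1-C\delta_1^2)\E^{-\lambda_*(S+r)}P$.
By Lemma~\ref{L-renewal}\,(a), they thus have a common part of mass at least
\begin{equation}\label{E-common}
1-\lambda_*S-C\delta_1^2\,.
\end{equation}

\smallskip\noindent\emph{Step 2.} We remove the dependence on $x$.
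Use Lemma~\ref{L-Harris} with $\gamma_0=\gamma$, $B=C$, and $\beta$ from \eqref{E-minor}.
These constants, and hence $T_0$, depend only on $(d,\gamma,R,M)$.
For $S\le T_0$ and $U\in\cU$, \eqref{E-L2}, \eqref{E-common} and the Cauchy--Schwarz
inequality give $\abs{Q[f](t)-P[f](t)}\le C\delta_1$.
By \eqref{E-add}, the hypothesis of the lemma holds with $e=C\delta_1$, taking $\mu^+=P$
under $v^*$ and $\mu^-=P$ under a nearly minimizing control.
By \eqref{E-f}, $[f]_t\le C$ for $-(k+2)H\le t\le0$.
After $\lceil L^2\rceil$ applications of the lemma we get $[f]_t\le C\delta_1$ for
$-(k+1)H\le t\le0$. For these $t$, therefore,
\begin{equation}\label{E-flat}
\abs{f(t-r,y)-f_0(t)}\,\le\,C\delta_1\E^{\gamma r}\qquad\forall\,r\ge0\,,\ y\in K\,.
\end{equation}

\smallskip\noindent\emph{Step 3.} We derive the delay equation.
Take $x=0$, $S\le S_0$, $U\in\cU$ and $-(k+\frac12)H\le t\le-S$.
Since $q-\lambda_*S_0\ge L^{-5}/4$, the quantity in \eqref{E-common} exceeds $1-q$.
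Choose a measure $\mu$ of mass $1-q$, not depending on $t$, with $\mu\le P$ and $\mu\le Q$.
By \eqref{E-flat} and $\mu\le P$,
\begin{equation*}
\mu[f](t)\,=\,(1-q)f_0(t)+O(\delta_1)\,.
\end{equation*}
Let $G$ be the law of $r\wedge T$ under the probability $q^{-1}(Q-\mu)$.
We have $Q(r>T)\le C\delta^{-1}\E^{-\delta T}=CL^{-20}$.
On $\{r>T\}$ use \eqref{E-L2} and the Cauchy--Schwarz inequality.
On $\{r\le T\}$ use $\abs{f(t-r,y)-f_0(t-r)}\le C\delta_1$, which is a case of
\eqref{E-flat}. This gives
\begin{equation*}
(Q-\mu)[f](t)\,=\,q\int f_0(t-r)\,G(\D r)+O(L^{-10})\,.
\end{equation*}
With $\cN_Sg(t)\df\inf_{U\in\cU}\{\ell/q+\int g(t-r)\,G(\D r)\}$, equation \eqref{E-add}
becomes
\begin{equation}\label{E-diff}
f_0(t+S)\,=\,(1-q)f_0(t)+q\,\cN_Sf_0(t)+O(L^{-10})\,.
\end{equation}
In particular $\abs{f_0(t+S)-f_0(t)}\le Cq$ for all $S\le S_0$.
So the $C^1$ function $\bar f(t)\df S_0^{-1}\int_{t-S_0}^tf_0(s)\,\D s$ is within $Cq$ of
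both $f_0(t)$ and $f_0(t-S_0)$ on $[-kH-T,0]$.
From \eqref{E-diff} with $S=S_0$ we obtain
\begin{equation*}
p^{-1}\bar f'(t)\,=\,\frac{f_0(t)-f_0(t-S_0)}{q}
\,=\,\cN_{S_0}\bar f(t)-\bar f(t)+O(L^{-4})\,,\qquad-kH\le t\le0\,.
\end{equation*}
Hence $s\mapsto\bar f(sT-kH)/(2\E^{\alpha(k+1)})$ satisfies the hypotheses of
Proposition~\ref{P-delay}, with $\Theta=k$, $e_h=O(h^4)$, and the delay operator obtained by
rescaling $\cN_{S_0}$.
Taking $\theta=k-1$ and using \eqref{E-k}, we find that
$\limsup\,\osc_{[-H,0]}\bar f<1$ along our sequence.
But $\abs{f-\bar f}\le Cq$ on $[-H,0]\times K$ by \eqref{E-flat}, so this contradicts
\eqref{E-f}.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{T-main}\,(a)}]
Take $\delta_0$ from Theorem~\ref{T-small}.
If $\delta\ge\delta_0$, Proposition~\ref{P-large} gives $\varrho\ge\rho_0\ge\rho_\eps$ for
small $\eps$.
Suppose that $\delta<\delta_0$. If $\lambda_*<\eps/3$, then $\delta^3/p_0^2\ge9\eps$.
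Otherwise $\delta^3/p_0^2=(\eps+\lambda_*)^3/\lambda_*^2\ge27\eps/4$, with equality at
$\lambda_*=2\eps$.
Since $\log(1/\delta)\le\log(1/\eps)$, Theorem~\ref{T-small} gives
$\varrho\ge(1-\eta)\rho_\eps$.
\end{proof}

\section{Results for a Nearly Periodic Model}\label{S-example}

In this section $d\ge2$, $\eps$ is small, $K=\overline B_1$, and $\tau\df\tau_1$.
Constants depend only on $d$ and $\gamma$. We now put
\begin{equation*}
L\df\log(1/\eps)\,,\qquad T\df\frac{L}{3\eps}\,,\qquad\mathcal I\df[T-2L^2,T+2L^2]\,.
\end{equation*}
We start from a diffusion that travels around a large circle in time close to $T$, and
obtain the model from it by a Doob transform.

\subsection{The construction}

Take a circle of radius $\Lambda$ through the origin. Near it, use the arc length $\xi$
(modulo $2\pi\Lambda$) and normal coordinates $y\in\RR^{d-1}$, defined by
\begin{equation*}
x_1=(\Lambda+y_1)\sin\frac\xi\Lambda\,,\quad x_2=\Lambda-(\Lambda+y_1)\cos\frac\xi\Lambda\,,
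\quad(x_3,\dots,x_d)=(y_2,\dots,y_{d-1})\,.
\end{equation*}
The point $(\xi,0)$ is at distance $\abs{l(\xi)}$ from the origin, where
$l(\xi)\df2\Lambda\sin\frac{\xi}{2\Lambda}$. Define the speed and the phase by
\begin{equation*}
\omega(\xi)\df\sqrt{1+l(\xi)^2}\,,\qquad\theta(\xi)\df\int_0^\xi\frac{\D s}{\omega(s)}\,.
\end{equation*}
For $\abs{\xi}\le\pi\Lambda$ we have $\frac2\pi\sqrt{1+\xi^2}\le\omega\le\sqrt{1+\xi^2}$, and
so $\arsinh\abs{\xi}\le\abs{\theta}\le\frac\pi2\arsinh\abs{\xi}$.
We can thus choose $\Lambda$ so that $\theta(2\pi\Lambda)=T$.
Then $\Lambda\ge\E^{T/4}$, and
\begin{equation}\label{E-speed}
\tfrac2\pi\cosh\bigl(\tfrac2\pi\dist(\theta,T\ZZ)\bigr)\,\le\,\omega\,\le\,
\cosh\bigl(\dist(\theta,T\ZZ)\bigr)\,.
\end{equation}
Points of $K$ have $\abs{y}\le1$ and $\dist(\xi,2\pi\Lambda\ZZ)\le2$, and hence
$\dist(\theta,T\ZZ)\le2$.

Let $\hat b$ be the vector field $\omega(\xi)\partial_\xi-\langle y,\nabla_y\rangle$,
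multiplied by a fixed smooth cutoff function of $y/\Lambda$ which equals $1$ for
$\abs{y}\le\Lambda/4$ and $0$ for $\abs{y}\ge\Lambda/2$.
We have $\abs{\omega'}\le1$ and $\omega\le3\Lambda$, and the coordinate vector fields and the
cutoff have derivatives of size $O(1/\Lambda)$.
So $\hat b$ is smooth on $\Rd$, with Lipschitz constant at most $C$ and $\abs{\hat b(0)}=1$.
Let $\hProb^x$ be the law of the diffusion with generator
$\widehat\Lg\df\Delta+\langle\hat b,\nabla\rangle$.

Fix a smooth $\chi\colon\Rd\to[0,1]$ which is supported in $K$ and equals $1$ on $B_{1/2}$.
The function
\begin{equation*}
\phi(x)\,\df\,\hExp^x\int_0^\infty\E^{-\gamma t}\chi(X_t)\,\D t
\end{equation*}
is smooth, satisfies $0<\phi\le1/\gamma$, and solves $\widehat\Lg\phi=\gamma\phi-\chi$.
Our model is
\begin{equation}\label{E-model}
\sigma=\sqrt2\,I\,,\quad b=\hat b+2\nabla\log\phi\,,\quad\Lyap=\frac1{\gamma\phi}\,,\quad
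c(x)=(\gamma-\eps)\Bigl(1-\chi\Bigl(\frac{x}{8L^2}\Bigr)\Bigr)\,.
\end{equation}
Its generator is $\Lg g=\phi^{-1}\widehat\Lg(\phi g)-(\gamma-\chi/\phi)g$, so
$\Lg\Lyap=\chi/(\gamma\phi^2)-\gamma\Lyap$.
On each fixed ball, \eqref{E-minor} for $\hProb$ bounds $\phi$ below, and the Schauder
estimates bound it in $C^2$, uniformly in $\eps$.
For $\abs{x}\ge2$, Harnack's inequality and the gradient estimate on the ball of radius
$1/\abs{x}$ about $x$ give $\abs{\nabla\log\phi(x)}\le C\abs{x}$.
Thus \eqref{E-model} has the regularity and growth stated in Theorem~\ref{T-main}\,(b), and
it belongs to $\fM_\eps$ for every $R\ge1$ and $M\ge M_0(d,\gamma,R)$.
Below we use Lemma~\ref{L-renewal} with $R=1$.

Neither diffusion explodes. By Girsanov's theorem, the density of $\Prob^x$ with respect to
$\hProb^x$ up to time $t$ is
\begin{equation*}
Z_t\,=\,\frac{\phi(X_t)}{\phi(x)}\exp\Bigl(-\gamma t+\int_0^t\frac{\chi}{\phi}(X_s)\,\D s\Bigr)\,.
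\end{equation*}
The same formula applies at $\tau$ on the event $\{\tau<\infty\}$.
Since $\chi(X_s)=0$ for $1<s<\tau$, we have
\begin{equation}\label{E-density}
C^{-1}\E^{-\gamma t}\phi(X_t)\,\le\,Z_t\,\le\,C\E^{-\gamma t}\phi(X_t)\,,
\qquad x\in K\,,\ t\le\tau\,.
\end{equation}

\subsection{The excursions}

Let $\hat\tau$ be the first time at which $\abs{y_t}=L$.
Up to $\hat\tau$ we lift $\xi_t$ continuously to $\RR$, and write $\theta_t\df\theta(\xi_t)$.

\begin{lemma}\label{L-tube}
Under $\hProb$, started from any point with $\abs{y}\le1$, the process
$\exp(-\xi_{t\wedge\hat\tau}/2)$ is a supermartingale, and
\begin{gather*}
\hProb(\hat\tau\le2T)\le C\E^{-L^2/5}\,,\qquad
\hExp\bigl[\abs{y_T}^2\,;\ \hat\tau>T\bigr]\le C\,,\\
\hProb\Bigl(\,\sup_{t\le2T\wedge\hat\tau}\abs{\theta_t-\theta_0-t}>r\Bigr)\,\le\,C\E^{-r/C}\,,
\qquad1\le r\le L^2\,.
\end{gather*}
\end{lemma}

\begin{proof}
For $\abs{y}\le L$, with $k\df(1+y_1/\Lambda)^{-2}\in[0.9,1.1]$, we have
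\begin{equation*}
\widehat\Lg\,=\,k\,\partial_\xi^2+\omega\,\partial_\xi+\Delta_y-\langle y,\nabla_y\rangle
+(\Lambda+y_1)^{-1}\partial_{y_1}\,.
\end{equation*}
Hence $\widehat\Lg\E^{-\xi/2}\le0$.
Also $g=\E^{\abs{y}^2/4}$ satisfies $\widehat\Lg g\le C-g$.
It\^o's formula for $g$ and $\E^tg$ gives $\hProb(\hat\tau\le2T)\le CT\E^{-L^2/4}$ and
$\hExp[g(y_T);\,\hat\tau>T]\le C$. These imply the first two estimates.

Before $\hat\tau$ we have, for a scalar Brownian motion $W'$,
\begin{equation*}
\D\theta_t\,=\,\Bigl(1-\frac{k\omega'}{\omega^2}\Bigr)\D t+\frac{\sqrt{2k}}{\omega}\,\D W'_t\,.
\end{equation*}
Here $\abs{\omega'}/\omega^2\le\abs{l}(1+l^2)^{-3/2}<0.4$, so the drift is at least
$\frac12$ and the variance rate is at most $3$.
Let $G$ be a primitive of $1/\cosh((\cdot-jT)/6)$, with $j\in\ZZ$.
It is bounded and $\abs{G''}\le G'/6$, so $G(\theta_t)$ has drift at least $G'(\theta_t)/4$.
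Thus $\hExp\int_0^{\hat\tau}G'(\theta_t)\,\D t\le C$ from every starting point.

Let $\tau'$ be the exit time from $\{\abs{y}<L,\ \abs{\theta-\theta_0}<3T\}$, and let
$\Sigma\df\int_0^{\tau'}\omega(\xi_t)^{-2}\,\D t$.
On this set, \eqref{E-speed} bounds $\omega^{-2}$ by $C$ times a sum of at most eight of
the functions $G'$.
So $\hExp\,\Sigma\le C$ from every point of the set, and Khasminskii's lemma gives
$\hExp\,\E^{\Sigma/C}\le2$.
Up to $\tau'$, the process $\theta_t-\theta_0-t$ is the sum of a term bounded by $2\Sigma$
and a martingale with quadratic variation at most $3\Sigma$.
By the exponential martingale inequality, its absolute value exceeds $r$ with probability
at most $\hProb(\Sigma>r/4)+2\E^{-r/6}$.
Outside this event $2T\wedge\tau'=2T\wedge\hat\tau$, because $2T+r<3T$.
\end{proof}

Let $\cC_t$ be the event $\{\int_0^tc(X_s)\,\D s>0\}$.
We abbreviate $\int_0^tc(X_s)\,\D s$ to $\int_0^tc$.

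\begin{lemma}\label{L-exc}
For every $x\in K$,
\begin{gather}
\hProb^x\bigl(\cC_\tau\,,\ \tau\le\tfrac32T\,,\ \tau\notin\mathcal I\bigr)\,\le\,\eps^3\,,
\label{E-exc1}\\
L^{-C}\E^{-\eps T}\,\le\,\Exp^x\bigl[\E^{\int_0^\tau c}-1\,;\ \tau\in\mathcal I\bigr]
\,\le\,C\E^{-\eps T}\,.\label{E-exc2}
\end{gather}
\end{lemma}

\begin{proof}
Choose the lift with $\abs{\xi_0}\le2$.
By Lemma~\ref{L-tube}, outside an event of probability $C\E^{-L^2/C}\le\eps^3$, the following
hold on $[0,2T]$: $\abs{y_t}<L$; $\abs{\theta_t-\theta_0-t}\le L^2$; $\xi_t>-2L^2$; and
$\xi_t>2$ after $\xi$ first reaches $2L^2$.
Suppose in addition that $\cC_\tau$ occurs and $\tau\le\frac32T$.
Then the path leaves $B_{4L^2}$ before $\tau$.
Since $\abs{x}\le\abs{\xi}+\abs{y}$, the coordinate $\xi$ has reached $2L^2$ by then, and so
$\xi_\tau>2$.
As $X_\tau\in K$, we have $\abs{\theta_\tau-jT}\le2$ for some $j\ge1$, and therefore
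$\abs{\tau-jT}\le L^2+4$. This forces $j=1$ and proves \eqref{E-exc1}.

The upper bound in \eqref{E-exc2} follows from \eqref{E-density} and $c\le\gamma-\eps$.
For the lower bound, use Lemma~\ref{L-tube} to fix a constant $r$ such that the event
\begin{equation}\label{E-good}
\Bigl\{\hat\tau>T\,,\ \abs{y_T}\le r\,,\ \sup_{t\le T}\abs{\theta_t-\theta_0-t}\le r\Bigr\}
\end{equation}
has $\hProb$-probability at least $\frac12$ from every point with $\abs{y}\le1$.
Consider the paths for which $X_1$ lies in $\{\abs{y}\le1,\ r+3\le\theta\le r+4\}$, the path
after time $1$ belongs to \eqref{E-good}, and $X_{T+2}\in K$.
The target set for $X_1$ lies in a fixed ball and has volume at least $1/C$.
By \eqref{E-speed}, $X_{T+1}$ also lies in a fixed ball.
So the Markov property and \eqref{E-minor} show that these paths have
$\hProb^x$-probability at least $1/C$.

On such a path, $t+2\le\theta_t\le t+2r+3$ for $1\le t\le T+1$.
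Hence $\abs{\tau-T}\le C$.
By \eqref{E-speed}, $\abs{X_t}\ge\omega(\xi_t)-1-L\ge8L^2$ for $C\log L\le t\le T-C\log L$.
Thus $\int_0^\tau c\ge(\gamma-\eps)T-C\log L$, and \eqref{E-density} gives the lower bound.
\end{proof}

\subsection{The slow mode}

We complete the proof by locating a nonreal pole of the Laplace transform of the VI.

\begin{proof}[Proof of Theorem~\textup{\ref{T-main}\,(b)}]
All operators act on the bounded complex Borel functions on $K$, with the supremum norm.
By \eqref{E-minor}, the kernel $\Pi g(x)\df\Exp^x[g(X_\tau)]$ satisfies Doeblin's condition
uniformly in $\eps$. Let $\nu$ be its invariant law.
Then $\cR_0\df(I-\Pi+1\otimes\nu)^{-1}$ has norm at most $C$, and $\cR_01=1$,
$\nu\cR_0=\nu$. Put
\begin{equation*}
\bar\tau\df\Exp^\nu[\tau]\in[1,C]\,,\qquad
\mathsf a\df\bar\tau^{-1}\,\Exp^\nu\bigl[\E^{\int_0^\tau c}-1\,;\ \tau\in\mathcal I\bigr]\,,
\end{equation*}
and let $Y>0$ solve $Y\E^Y=\mathsf aT$. By \eqref{E-exc2},
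\begin{equation}\label{E-Y}
Y\,=\,L-\eps T+O(\log L)\,=\,\tfrac23L+O(\log L)\,.
\end{equation}
If $\re z>(Y-1)/T$, then $\delta_z\df\eps+\re z$ satisfies $\delta_zT\ge L-C\log L$.
So \eqref{E-exc1} gives, for $x\in K$ and with the convention $\E^{-\infty}=0$,
\begin{equation}\label{E-weights}
\hExp^x\bigl[\E^{-\delta_z\tau};\,\cC_\tau\bigr]\le\eps L^C\,,\qquad
\hExp^x\bigl[\E^{-\delta_z\tau};\,\cC_\tau,\ \tau\notin\mathcal I\bigr]\le\eps^{3/2}L^C\,.
\end{equation}

Since $\Exp^x[\E^{\gamma\tau}]\le C$, the operator and the function
\begin{equation*}
\cA(z)g(x)\df\Exp^x\bigl[\E^{\int_0^\tau c-z\tau}g(X_\tau)\bigr]\,,\qquad
g_z(x)\df\Exp^x\int_0^\tau\E^{\int_0^tc-zt}\,\D t
\end{equation*}
are analytic in $\re z>0$. We estimate them on the convex domain
\begin{equation*}
\mathcal O\,\df\,\bigl\{z\colon\re z>(Y-1)/T\,,\ \abs{z}<2\eps^{3/4}\bigr\}\,.
\end{equation*}
Let $\cB(z)\df\cA(z)-\Pi$, and write
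$\E^{\int_0^\tau c-z\tau}=\E^{-z\tau}+(\E^{\int_0^\tau c}-1)\E^{-z\tau}$.
The second term vanishes outside $\cC_\tau$.
By \eqref{E-density}, its product with $Z_\tau$ is at most $C\E^{-\delta_z\tau}$ in modulus.
On $\{\tau\in\mathcal I\}$ we have $\E^{-z\tau}=\E^{-zT}(1+O(\abs{z}L^2))$.
Hence \eqref{E-weights} yields
\begin{equation}\label{E-B}
\norm{\cB(z)}\le C\eps^{3/4}\,,\qquad
\nu\cB(z)1\,=\,-\bar\tau\bigl(z-\mathsf a\E^{-zT}\bigr)+O(\eps^{3/2}L^C)\,,
\qquad z\in\mathcal O\,.
\end{equation}
Similarly, by \eqref{E-density},
\begin{equation*}
\bigl|g_z(x)-\Exp^x[\tau]\bigr|\,\le\,C\abs{z}
+C\int_0^\infty\E^{-\delta_zt}\,\hExp^x\bigl[\phi(X_t)\,;\ \cC_t,\ \tau>t\bigr]\,\D t\,.
\end{equation*}
The part $t\le1$ is at most $C\hProb^x(\cC_1)$, which tends to $0$ because $\hat b$ has
linear growth.
For $1\le t<\tau$, the definition of $\phi$ shows that $\gamma\phi(X_t)$ is at most the
conditional expectation of $\E^{-\gamma(\tau-t)}$ given the path up to time $t$.
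As $\delta_z\le\gamma/2$, the part $t\ge1$ is at most
$C\hExp^x[\E^{-\delta_z\tau};\,\cC_\tau]$.
Thus $g_z(x)=\Exp^x[\tau]+o(1)$ as $\eps\to0$, uniformly on $\mathcal O\times K$.

By \eqref{E-B}, the operator $\cR(z)\df(I-\cA(z)+1\otimes\nu)^{-1}$ exists and is analytic on
$\mathcal O$, and it equals $\cR_0+\cR_0\cB(z)\cR_0+O(\eps^{3/2})$. Consequently
\begin{equation}\label{E-residue}
\cR(z)1\,=\,1+o(1)\,,\qquad\nu\cR(z)g_z\,=\,\bar\tau+o(1)\,.
\end{equation}
Let $D(z)\df1-\nu\cR(z)1$, and write $z=(Y+\zeta)/T$.
Since $\mathsf a\E^{-zT}=\E^{-\zeta}Y/T$ and $Y/T\sim2\eps$, we obtain
\begin{equation}\label{E-D}
D(z)\,=\,\frac{\bar\tau Y}{T}\bigl(F(\zeta)+O(\eps^{1/3})\bigr)\,,\qquad
F(\zeta)\df1+\frac\zeta Y-\E^{-\zeta}\,.
\end{equation}
At $\zeta_1\df2\pi\mathrm i-2\pi\mathrm i\,Y^{-1}+(2\pi\mathrm i-2\pi^2)Y^{-2}$, Taylor
expansion gives $F(\zeta_1)=O(Y^{-3})$ and $F'(\zeta_1)=1+O(Y^{-1})$.
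By Rouch\'e's theorem on a circle of radius $CY^{-3}$ about $\zeta_1$, the function $D$ has a
nonreal zero $z_1\in\mathcal O$ with
\begin{equation}\label{E-z1}
T\re z_1\,=\,Y-\frac{2\pi^2}{Y^2}+O(Y^{-3})\,.
\end{equation}

Now let $\Phi_0\equiv1$. For $\re z>\lambda_*$ define
\begin{equation*}
h_z(x)\,\df\,\int_0^\infty\E^{(\lambda_*-z)t}\,\bPhi(t,x)\,\D t
\,=\,\Exp^x\int_0^\infty\E^{\int_0^tc-zt}\,\D t\,.
\end{equation*}
By Lemma~\ref{L-renewal}\,(b), this is bounded on $K$ and analytic in $z$.
The strong Markov property gives $h_z=g_z+\cA(z)h_z$.
If also $z\in\mathcal O$, then $h_z=\cR(z)g_z+\nu(h_z)\cR(z)1$, and hence
\begin{equation}\label{E-Laplace}
h_z(0)\,=\,\cR(z)g_z(0)+\frac{\nu\cR(z)g_z}{D(z)}\,\cR(z)1(0)\,.
\end{equation}
The right-hand side is meromorphic on $\mathcal O$, and it has a pole at $z_1$ by
\eqref{E-residue}. In particular $\lambda_*\ge\re z_1$.

By Lemma~\ref{L-renewal}\,(a), $\cA(\lambda_*)\Psi=\Psi$ on $K$.
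For real $z\ge\eps^{3/4}$, \eqref{E-density} and \eqref{E-weights} give
$\norm{\cA(z)}\le\E^{-z}+\eps L^C<1$.
So $\lambda_*<\eps^{3/4}$, and $\lambda_*\in\mathcal O$.
Then $\Psi=\nu(\Psi)\cR(\lambda_*)1$, which implies that $D(\lambda_*)=0$.
For real $\zeta$ we have $\abs{F(\zeta)}\ge\abs{1-\E^{-\zeta}}$, so \eqref{E-D} gives
$T\lambda_*=Y+O(\eps^{1/3})$.
Together with \eqref{E-Y} and \eqref{E-z1}, this shows that
\begin{equation}\label{E-gap}
\lambda_*\sim2\eps\,,\qquad
\lambda_*-\re z_1\,\sim\,\frac{2\pi^2}{Y^2T}\,\sim\,\rho_\eps\,.
\end{equation}

Finally, suppose that $\abs{\bPhi(t,0)-\kappa}\le C'\E^{-\rho t}$.
Then $h_z(0)-\kappa/(z-\lambda_*)$ extends analytically to $\re z>\lambda_*-\rho$.
This half-plane meets $\mathcal O$ in a convex set, which contains points with
$\re z>\lambda_*$.
So the right-hand side of \eqref{E-Laplace} has no nonreal pole in it, and therefore
$\rho\le\lambda_*-\re z_1$.
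By \eqref{E-gap}, this excludes $\rho=(1+\eta)\rho_\eps$ for small $\eps$.
\end{proof}

\begin{remark}
The diffusion in \eqref{E-model} does not itself mix slowly.
With zero cost it belongs to $\fM_{\gamma/2}$, and Proposition~\ref{P-large} gives a rate
that does not depend on $\eps$.
The slow mode is created by the exponential weighting of the cost.
\end{remark}

\begin{remark}
Fix $\alpha\ge\frac13$, and take $T=L/((1+\alpha)\eps)$ in the construction.
Then \eqref{E-Y} becomes $Y=\frac{\alpha}{1+\alpha}L+O(\log L)$, and the same proof gives
$\lambda_*\sim\alpha\eps$ and
$\lambda_*-\re z_1\sim2\pi^2(1+\alpha)^3\alpha^{-2}\eps/L^3$.
Thus, for $d\ge2$ and $M\ge M_0$, Theorem~\ref{T-small} is asymptotically sharp for each such
limiting ratio $\lambda_*/\eps$.
\end{remark}

\begin{remark}
Theorem~\ref{T-main} concerns the exponent only; the prefactor $C'$ depends on the model and
the initial condition.
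The drift in \eqref{E-model} depends on $\eps$, although its bounds do not.
For $d=1$ we have proved only part (a), and we make no claim that it is sharp there.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC}
B.~Andrews and J.~Clutterbuck,
\emph{Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for
the first eigenvalue}, Anal. PDE \textbf{6} (2013), 1013--1024.

\bibitem{AP}
S.~R. Anugu and G.~Pang,
\emph{Exponential rate of convergence of relative value iteration algorithms for ergodic
controls of diffusions}, arXiv:2606.31431 (2026).

\bibitem{ABS}
A.~Arapostathis, A.~Biswas, and S.~Saha,
\emph{Strict monotonicity of principal eigenvalues of elliptic operators in $\Rd$ and
risk-sensitive control}, J. Math. Pures Appl. \textbf{124} (2019), 169--219.

\bibitem{AB}
A.~Arapostathis and V.~S. Borkar,
\emph{On the relative value iteration with a risk-sensitive criterion},
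Banach Center Publ. \textbf{122} (2020), 9--24; arXiv:1912.08758.

\bibitem{ABK}
A.~Arapostathis, V.~S. Borkar, and K.~Suresh Kumar,
\emph{Risk-sensitive control and an abstract Collatz--Wielandt formula},
J. Theoret. Probab. \textbf{29} (2016), 1458--1484.

\bibitem{Aro}
D.~G. Aronson,
\emph{Non-negative solutions of linear parabolic equations},
Ann. Scuola Norm. Sup. Pisa (3) \textbf{22} (1968), 607--694.

\bibitem{Bax}
P.~H. Baxendale,
\emph{Renewal theory and computable convergence rates for geometrically ergodic Markov
chains}, Ann. Appl. Probab. \textbf{15} (2005), 700--738.

\bibitem{Bed}
W.~Bednorz,
\emph{The Kendall's theorem and its application to the geometric ergodicity of Markov
chains}, arXiv:1301.1481 (2013).

\bibitem{BB}
A.~Biswas and V.~S. Borkar,
\emph{Ergodic risk-sensitive control---a survey}, arXiv:2301.00224 (2023).

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger,
\emph{Elliptic partial differential equations of second order}, 2nd ed.,
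Springer, Berlin, 1983.

\bibitem{HM}
M.~Hairer and J.~C. Mattingly,
\emph{Yet another look at Harris' ergodic theorem for Markov chains},
Seminar on Stochastic Analysis, Random Fields and Applications VI,
Progr. Probab., vol.~63, Birkh\"auser, Basel, 2011, pp.~109--117.

\bibitem{HAP}
H.~Hmedi, A.~Arapostathis, and G.~Pang,
\emph{On the global convergence of relative value iteration for infinite-horizon
risk-sensitive control of diffusions}, Systems Control Lett. \textbf{171} (2023), 105413.

\bibitem{Lin}
T.~Lindvall, \emph{Lectures on the coupling method}, Wiley, New York, 1992.

\end{thebibliography}

\end{document}
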